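# The Oracle Complexity of Batch Reinforcement Learning under Residual Concentratability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Jiang (2019) observed that their minimax algorithm needs the data to cover only the Bellman residuals $f-\mathcal Tf$. They left open whether the same holds for Fitted Q-Iteration (FQI). We show that it does not, and that no reduction to regression can close the gap. Our main construction is a *convex* class of dimension $O(d)$ with zero inherent Bellman error and constant residual coverage. The minimax algorithm needs $O(d)$ samples on it. Every learner that accesses the class through regression needs $2^{\Omega(d)}$ calls, even with infinite data, and this exponent is optimal up to a constant factor. If a convex class is also closed under Bellman updates *outside* the support of the data, polynomially many calls suffice, although FQI can still fail. Without convexity, such closure does not remove the exponential cost.

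## 1 Introduction and Related Work

Batch value-function approximation has two standard algorithms. FQI solves a sequence of least-squares problems. The minimax algorithm (Antos et al., 2008) solves one generally nonconvex problem that estimates the Bellman error. Chen and Jiang (2019), cited below as [CJ], prove the same sample complexity for both, using two kinds of assumptions.

**Coverage.** Their theorems bound the density ratio between every reachable distribution and the data. In Appendix G they note that the minimax analysis only transfers the residuals $f-\mathcal Tf$ between distributions, while the FQI analysis transfers all differences $f-\mathcal Tf'$. They ask whether this reflects the proofs or the algorithms. Residual-based coverage has since become common in offline RL (e.g., Xie et al., 2021).

**Representation.** The class must contain its Bellman updates. Both error bounds in [CJ] measure violations of this condition under the data distribution only.

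We determine how far the guarantee for FQI can be extended, allowing any algorithm built from regressions. Our results are as follows.

1. The question in [CJ] has a negative answer. Even with a constant residual coefficient, a learner with polynomially many regression calls must pay the full density-ratio sample complexity of FQI (Theorem 2).
2. Our main lower bound shows that convexity does not help when completeness holds only on the data (Theorem 4). The Bellman equation can then encode a hard Brouwer fixed-point problem.
3. For convex classes that are complete everywhere, FQI can still fail (Proposition 6), but a new algorithm needs only polynomially many calls (Theorem 7).

For a class of dimension $d$, with constant discount, accuracy and residual coefficient, the worst-case number of calls is therefore:

| | Complete on the data | Complete everywhere |
|---|---|---|
| Arbitrary class | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |
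| Convex class | $2^{\Theta(d)}$ | at most $\mathrm{poly}(d)\ln(2\lvert\mathcal S\rvert)$ |

Thus completeness at pairs that never occur in the data, which the statistical analysis does not use, can save exponentially many regressions.

The closest earlier separation is due to Xi and Xie (2026). Under bounded density ratios, they show that the last iterate of FQI can need a factor $(1-\gamma)^{-2}$ more samples than the minimax algorithm. That gap disappears if FQI outputs a non-stationary policy. Our gap is unbounded, occurs at $\gamma=1/2$, and applies to every regression-based learner and every form of output policy.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP $(\mathcal S,\mathcal A,P,R,\gamma,\eta_1)$ has finite state and action spaces, rewards in $[0,1]$, and initial distribution $\eta_1$. Write $V_{\max}=1/(1-\gamma)$, $V_f(s)=\max_af(s,a)$, and
$$(\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}V_f(s').$$
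The fixed point of $\mathcal T$ is $Q^\star$, and $\pi_f$ is the greedy policy of $f$. The return of a policy is $v^\pi$, and the optimal return is $v^\star$. A distribution $\nu$ is *admissible* if it is the law of $(s_h,a_h)$ for some step $h$ and some policy. We write $\|g\|_\nu^2=\mathbb E_\nu[g^2]$.

### 2.2 Batch Value-Function Approximation

The dataset $D$ has $n$ independent tuples $(s,a,r,s')$, with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(s,a)$. The class $\mathcal F\subset[0,V_{\max}]^{\mathcal S\times\mathcal A}$ is nonempty and compact. It has *dimension $d$* if it lies in a $d$-dimensional subspace known to the learner.

**Definition 1 (Concentratability).** The coefficients $C_\infty\ge C_{\rm pair}\ge C_{\rm res}$ are the smallest numbers such that, for all admissible $\nu$ and all $f,f'\in\mathcal F$,
$$\nu\le C_\infty\mu,\qquad \|f-\mathcal Tf'\|_\nu^2\le C_{\rm pair}\|f-\mathcal Tf'\|_\mu^2,\qquad \|f-\mathcal Tf\|_\nu^2\le C_{\rm res}\|f-\mathcal Tf\|_\mu^2.$$

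**Definition 2 (Completeness).** $\mathcal F$ is *complete* if $\mathcal T\mathcal F\subset\mathcal F$. It is *$\mu$-complete* if $Q^\star\in\mathcal F$ and, for each $f\in\mathcal F$, some member of $\mathcal F$ agrees with $\mathcal Tf$ on the support of $\mu$.

Completeness implies $\mu$-completeness. The latter is realizability together with zero inherent Bellman error in the sense of [CJ].

For a finite $\mu$-complete class, [CJ, Theorems 11 and 17, Appendix G] show that
$$n=O\!\left(\frac{C\ln(|\mathcal F|/\delta)}{\epsilon^2(1-\gamma)^4}\right)\tag{1}$$
samples give an $\epsilon V_{\max}$-optimal policy with probability $1-\delta$. Here $C=C_{\rm pair}$ for FQI and $C=C_{\rm res}$ for the minimax algorithm. For an infinite class, their Theorem 17 applies to a sup-norm $\zeta$-net of $\mathcal F$, with an additional loss of $O(\zeta\sqrt{C_{\rm res}}/(1-\gamma)^2)$. In dimension $d$, the minimax algorithm thus needs $O(d)$ samples when the other parameters are constant.

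### 2.3 Regression Oracles

**Definition 3 (Oracle).** A query specifies a convex function $\ell_{s,a}:\mathbb R\to\mathbb R$ for every pair $(s,a)$. The oracle returns the full table of an exact minimizer of
$$\sum_{s,a}\ell_{s,a}(f(s,a))\quad\text{over }f\in\mathcal F.$$
Ties are broken by smallest Euclidean norm, and then lexicographically.

This covers weighted least squares with arbitrary targets, ridge penalties, and penalties on actions absent from the data. Some tie-breaking convention is needed, since an oracle that preferred small Bellman error among ties would itself solve the minimax problem.

A *$K$-call learner* accesses $\mathcal F$ through at most $K$ adaptive queries. It may randomize and use unlimited computation. In our lower bounds it also knows the family of instances.

In dimension $d$, $(3V_{\max}/\zeta)^d$ calls produce a $2\zeta$-net of $\mathcal F$, for $\zeta\le V_{\max}$. Take a $\zeta$-net of the sup-norm ball of radius $V_{\max}$ in the subspace. For each point $g$ of this net, query $\ell_{s,a}(t)=(|t-g(s,a)|-\zeta)_+$. Running the minimax algorithm on the answers gives the $2^{O(d)}$ upper bounds in the table.

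## 3 A Two-Step Family of MDPs

All our examples use the following MDPs. Fix integers $d,J\ge2$ and $\theta\in\{0,1\}^d$. The MDP $M_\theta$ has $\gamma=1/2$, actions *stop* and *go*, and an absorbing zero-reward state $\bot$. It starts at $x_0$ with probability $1/2$, and at each of $x_1,\dots,x_d$ with probability $1/(2d)$. The remaining states are $y_{ij}$ for $1\le i\le d$ and $0\le j\le J$.

- At $x_i$ with $i\ge1$, *stop* pays $1/4$ and leads to $\bot$, while *go* pays $0$ and leads to $y_{i0}$.
- At $x_0$, both actions pay $0$ and lead to $y_{ij}$. The index $i$ is uniform. Independently, $j$ takes each of the values $0,J$ with probability $1/(2J)$, and each other value with probability $1/J$.
- At $y_{ij}$, *stop* pays $j/J$ and *go* pays $\theta_i$. Both lead to $\bot$.

The data distribution $\mu_\kappa$ is the normalized discounted occupancy of a logging policy. This policy chooses *go* with probability $\kappa\le1/2$ at the states $y_{ij}$, and acts uniformly elsewhere.

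Let $X=[0,1]^d$, with inner product $\langle u,w\rangle=\frac1d\sum_iu_iw_i$ and the corresponding norm. For $m,u\in X$ and $q\in[0,1]$, define $f=f_{m,q,u}$ by
$$f(x_i,\text{go})=\frac{m_i}2\ \ (i\ge1),\qquad f(x_0,\cdot)=\frac{1+q}4,\qquad f(y_{ij},\text{go})=u_i,$$
and $f=R$ at all other pairs. These functions lie in a fixed subspace of dimension $2d+2$.

Let $I$ be the piecewise-linear interpolant of $b\mapsto b^2$ on the grid $\{j/J\}$, and put $\psi(u)=\frac1d\sum_iI(u_i)$. The difference $I(b)-b^2$ is the product of the distances from $b$ to its two neighboring grid points. Since each $\theta_i$ is a grid point,
$$\|u\|^2\le\psi(u)\le\min\{1,\ \|u\|^2+\|u-\theta\|/J\}.\tag{2}$$

For the random index $j$ drawn at $x_0$, we have $\mathbb E\max(j/J,b)=(1+I(b))/2$. Indeed, both sides are linear between grid points and equal $\int_0^1\max(t,b)\,dt$ at grid points. Hence
$$\mathcal Tf_{m,q,u}=f_{u,\psi(u),\theta},\qquad Q^\star=f_{\theta,\psi(\theta),\theta}.\tag{3}$$

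Define $e(f_{m,q,u})=\big(\|m-u\|^2+(q-\psi(u))^2\big)^{1/2}$, and call a policy *good* if $v^\star-v^\pi\le1/40$.

For large $d$, fix a code $Z\subset\{0,1\}^d$ of size $2^{\Omega(d)}$ whose distinct words differ in a fraction of coordinates between $0.495$ and $0.505$. Such a code exists by Hoeffding's inequality and a union bound over random words.

**Lemma 1.**

(a) If $B\ge1$ and every $f\in\mathcal F$ has the form $f_{m,q,u}$ with $\|u-\theta\|\le B\,e(f)$, then $C_{\rm res}\le64B^2$ for every $\kappa$.

(b) If $\kappa>0$, then $C_\infty\le8/\kappa$.

(c) A policy is good in $M_\theta$ for at most one $\theta\in Z$.

*Proof.* (a) Each pair $(x_i,\text{go})$ with $i\ge1$ has mass $1/(8d)$, and $x_0$ has mass $1/4$. By (3), $\|f-\mathcal Tf\|_{\mu_\kappa}^2\ge e(f)^2/64$. Under any policy, the mean squared residual is at most $e(f)^2$ at step 1. It is at most $\|u-\theta\|^2$ at step 2, because each index $i$ is reached with probability at most $1/d$. It is zero afterward.

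(b) The density ratio is at most $4$ at the initial states and at most $8$ at $\bot$. Any policy reaches $y_{ij}$ with at most twice the logging probability. Step 2 has weight $1/4$ in $\mu_\kappa$, so the ratio there is at most $8/\kappa$.

(c) Let $b_i$ be the probability of *go* at $x_i$. The wrong action there costs $1/4$, so the loss is at least $\frac1{8d}\sum_i|b_i-\theta_i|$. A good policy therefore has $\frac1d\sum_i|b_i-\theta_i|\le1/5$, which cannot hold for two codewords. ∎

## 4 On Concentratability

We begin with the exact setting of [CJ], a finite complete class. Here a learner can avoid the dependence on $C_\infty$ only by making exponentially many calls.

### 4.1 Lower Bound

**Theorem 2.** For every sufficiently large $d$ and every $C\in[16,\infty]$, there is a family of instances with $\gamma=1/2$, two actions and $O(d)$ states, such that:

- each class is finite and complete, with dimension $O(d)$ and $\ln|\mathcal F|=\Theta(d)$;
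- $C_{\rm res}\le131$ and $C_\infty\le C$;
- for every $K$-call learner with $n$ samples, there is an instance on which it returns a good policy with probability at most
$$\frac{(K+1)\,e^{2n/C}}{\sqrt{|\mathcal F|}}.$$

In particular, if $K+1\le|\mathcal F|^{1/4}/2$, success probability $1/2$ requires $n\ge\frac C8\ln|\mathcal F|$. This matches the FQI bound (1), while the minimax algorithm needs only $O(\ln|\mathcal F|)$ samples.

*Proof.* Take $J=2$, $\kappa=8/C$, and $\theta$ uniform in $Z$. Define
$$\mathcal F^\circ=\{f_{m,\psi(m),u}:m,u\in Z,\ m\ne u\},\qquad \mathcal F_\theta=\mathcal F^\circ\cup\{f_{\theta,\psi(\theta),\theta}\}.$$
By (3), $\mathcal F_\theta$ is complete. Members of $\mathcal F^\circ$ have $e(f)\ge0.7$, so Lemma 1 gives both coverage bounds.

A query and the tie-breaking rule define a total order on tables. Since the loss is separable, the comparison between $f_{m,q,u}$ and $f_{m,q,u'}$ does not depend on $(m,q)$. The query therefore ranks the codewords $u$. Call the first one its *favorite*.

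The class $\mathcal F_\theta$ contains $f_{\theta,\psi(\theta),u}$ for every $u\in Z$. So the oracle can return $Q^\star$ only if $\theta$ is the favorite. Otherwise it answers exactly as the oracle for $\mathcal F^\circ$ would.

Condition on the learner's randomness and the triples $(s,a,s')$ in $D$, which are independent of $\theta$. Let $t$ be the number of samples at pairs $(y_{ij},\text{go})$. There are at most $2^t$ possible reward sequences.

For each reward sequence, run the learner against $\mathcal F^\circ$. This run has at most $K$ favorites, and its output is good for at most one codeword. For every other $\theta$ producing that reward sequence, the real run is identical and fails. The success probability is thus at most $(K+1)\mathbb E[2^t]/|Z|$. Finally, $\mathbb E[2^t]\le(1+\kappa/4)^n\le e^{2n/C}$ and $|\mathcal F_\theta|\le|Z|^2$. ∎

### 4.2 Consequence for FQI

FQI fails on this family even with unlimited iterations.

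**Corollary 3.** There is a finite complete class with $C_{\rm res}\le131$ on which FQI, run with the oracle of Definition 3, has loss above $1/40$ for every dataset, initialization and iteration $k\ge1$.

*Proof.* Take $\kappa=0$ above. No FQI loss involves $u$, so all its queries rank the codewords in the same order. Every answer has $u$ among the first two codewords. Choose any other $\theta$. The greedy policy then errs at a fraction at least $0.495$ of the states $y_{i1}$. These states have total probability $1/4$, and each error has discounted cost $1/4$. The loss is at least $0.495/16>1/40$. ∎

## 5 On Completeness

The class in Theorem 2 hides $Q^\star$ as an isolated point. We now turn to convex classes, where the difficulty depends on where completeness holds.

### 5.1 Lower Bound for Convex Classes

**Theorem 4.** There is an absolute constant $C_0$ such that, for every sufficiently large $d$, there is a family of instances with $\gamma=1/2$, two actions and $O(d)$ states, such that:

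- $\mu$ is the discounted occupancy of a logging policy;
- each class is convex and $\mu$-complete, with dimension $2d+2$ and $C_{\rm res}\le C_0$;
- for some $K=2^{\Omega(d)}$, every $K$-call learner returns a good policy with probability at most $1/10$ on some instance, even if it is given the exact law of the data.

We will make the Bellman equation on the data force $u$ to be an approximate fixed point of a map that follows a long hidden path. The map is a variant of the construction of Hirsch, Papadimitriou and Vavasis (1989), with the path routed through codewords as in Rubinstein (2016). The new step is to encode it in a convex value class, while keeping $C_{\rm res}$ constant and preventing a global optimization oracle from skipping along the path.

**Lemma 5.** Let $\rho=1/200$ and $L=1000$. One can attach a map $h:X\to X$ to every sequence $(z_0,\dots,z_N)$ of distinct codewords with $N\ge1$, and a set $Z(w)$ of at most 12 codewords to every $w\in X$, so that:

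(a) $h$ is $L$-Lipschitz.

(b) $h(u)=z_N$ whenever $\|u-z_N\|\le\rho$ or $\|u-h(u)\|<\rho$.

(c) Suppose $0\le k\le N-2$ and none of $z_{k+1},\dots,z_N$ is in $Z(w)$. Then $\|z_N-w\|>3\rho$. Moreover, within distance $3\rho$ of $w$, the map $h$ equals the map attached to $(z_0,\dots,z_{k+2})$.

The proof is in Appendix A.

*Proof of Theorem 4.* Set
$$\tau=\rho^2/12,\quad \Lambda=L^2/(4\tau),\quad J=\lceil\Lambda/\tau\rceil,\quad K=\lfloor\sqrt{|Z|}/30\rfloor,\quad N=2K+1.$$
Draw a uniformly random sequence $z_0,\dots,z_N$ of distinct codewords. Let $h$ be its map, and use $M_\theta$ with $\theta=z_N$ and $\mu=\mu_0$. The law of the data does not depend on the sequence.

On the convex set $\mathcal P=\{(m,q):m\in X,\ \|m\|^2\le q\le1\}$, define the affine functions
$$D_w(m,q)=q-2\langle w,m\rangle+\|w\|^2=\|m-w\|^2+(q-\|m\|^2).$$
Let $\mathcal F$ consist of all $f_{m,q,u}$ with $(m,q)\in\mathcal P$ and $u\in X$ that satisfy
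$$\|u-h(w)\|\le\Lambda D_w(m,q)+\tau\quad\text{for all }w\in X,\tag{4}$$
$$\|u-\theta\|\le D_\theta(m,q)/\rho^2.\tag{5}$$
Each constraint is closed and convex in $(m,q,u)$, so $\mathcal F$ is compact and convex. Since $X$ has diameter 1 and $\Lambda\ge\rho^{-2}$, a constraint holds automatically whenever its $D$-term is at least $\rho^2$.

**Step 1: $\mu$-completeness.** We claim that $f_{u,\psi(u),h(u)}\in\mathcal F$ for every $u\in X$. By (2), $(u,\psi(u))\in\mathcal P$ and $D_w(u,\psi(u))\ge\|u-w\|^2$. Constraint (4) follows from Lemma 5(a) and the inequality $Lt\le\Lambda t^2+\tau$. Constraint (5) holds because either $h(u)=\theta$ or $\|u-\theta\|>\rho$.

By (3), this function agrees with $\mathcal Tf_{m,q,u}$ on the support of $\mu_0$. For $u=\theta$ it is $Q^\star$.

**Step 2: Coverage.** Fix $f=f_{m,q,u}\in\mathcal F$ and write $e=e(f)$. By (2),
$$D_w(m,q)\le D_w(u,\psi(u))+3e\le\|u-w\|^2+\|u-\theta\|/J+3e.\tag{6}$$

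If $e>\tau/(3\Lambda)$, then $\|u-\theta\|\le1\le3\Lambda e/\tau$.

Otherwise, (4) and (6) with $w=u$ give $\|u-h(u)\|\le3\tau=\rho^2/4$. By Lemma 5(b), $h(u)=\theta$, so $\|u-\theta\|\le\rho^2/4$. Now use (5), together with (6) at $w=\theta$ and $1/J\le\rho^2/4$:
$$\rho^2\|u-\theta\|\le\tfrac12\rho^2\|u-\theta\|+3e.$$
Thus $\|u-\theta\|\le6e/\rho^2$.

Lemma 1(a) therefore applies with the absolute constant $B=\max\{3\Lambda/\tau,\,6/\rho^2\}$.

**Step 3: Every answer is local.** Fix a query. Both its loss and the squared Euclidean norm split into a function of $(m,q)$ plus a function of $u$. Let $(\hat m,\hat q)$ minimize the first part of the loss over $\mathcal P$, with ties broken by the first part of the norm. We call $\hat m$ the *anchor*. It depends only on the query.

We claim that the oracle's answer $f_{m,q,u}$ satisfies $\|m-\hat m\|\le2\rho$. Suppose not, and let $(\bar m,\bar q)$ be the midpoint of $(m,q)$ and $(\hat m,\hat q)$. Then
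$$\bar q-\|\bar m\|^2\ge\tfrac14\|m-\hat m\|^2>\rho^2.$$
All constraints hold automatically at this midpoint, so $f_{\bar m,\bar q,u}\in\mathcal F$.

If $(\hat m,\hat q)$ has smaller loss than $(m,q)$, then so does the midpoint, by convexity. If the two losses are equal, the midpoint has the same loss and strictly smaller norm, by strict convexity of the squared norm. Either case contradicts the oracle's choice.

**Step 4: The path is revealed slowly.** Fix the data and the learner's randomness, and define a simulated run. At call $i$, let $\hat m_i$ be the anchor. Answer by optimizing over all $(m,q)\in\mathcal P$ and $u\in X$ such that:

- $\|m-\hat m_i\|\le2\rho$;
- constraint (4) holds for every $w$ within $3\rho$ of $\hat m_i$, with $h$ replaced by the map attached to $(z_0,\dots,z_{2i})$.

This set is compact, and it is nonempty by the argument of Step 1. By induction, the $i$th simulated answer depends only on $z_0,\dots,z_{2i}$, and $\hat m_i$ depends only on $z_0,\dots,z_{2i-2}$.

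Let $E_i$ be the event that one of $z_{2i-1},\dots,z_N$ lies in $Z(\hat m_i)$. Given $z_0,\dots,z_{2i-2}$, each later codeword is uniform among those not yet used. Hence $\Pr(E_i)\le12N/(|Z|-N)$.

Suppose $E_i$ does not occur. By Lemma 5(c), the constraints retained at call $i$ are the true ones. Every omitted constraint, including (5), is centered more than $3\rho$ from $\hat m_i$, so it holds automatically when $\|m-\hat m_i\|\le2\rho$. The simulated feasible set is therefore exactly $\mathcal F\cap\{\|m-\hat m_i\|\le2\rho\}$. By Step 3, the simulated answer is the true answer.

Outside $\bigcup_iE_i$, the two runs thus coincide. The simulated output depends only on $z_0,\dots,z_{2K}$. By Lemma 1(c), it is good for $\theta=z_N$ with probability at most $1/(|Z|-N)$. The real success probability is at most
$$\frac{12KN+1}{|Z|-N}\le\frac1{10}$$
for large $d$, since $12KN\le|Z|/25$. Some fixed sequence has success probability no larger than this average. ∎

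### 5.2 Convex Classes That Are Complete Everywhere

Under full completeness, the two coefficients in [CJ, Appendix G] can differ for a convex class only if $Q^\star$ lies on its relative boundary. That case is enough to defeat FQI.

**Proposition 6.**

(a) If $\mathcal F$ is convex and complete, and $Q^\star$ is in its relative interior, then $C_{\rm pair}=C_{\rm res}$.

(b) There is a complete polytope with five parameters and $C_{\rm res}<\infty$ on which FQI, with infinite data and the oracle of Definition 3, has a two-cycle. Both greedy policies in the cycle lose at least $1/16$.

The proof is in Appendix B. A different algorithm succeeds on every convex complete class.

**Theorem 7.** Let $\mathcal F$ be convex and complete, with dimension $d$. Given $C\ge\max\{1,C_{\rm res}\}$ and $\epsilon,\delta\in(0,1)$, a learner can return an $\epsilon V_{\max}$-optimal policy with probability $1-\delta$ using
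$$\tilde O\!\left(\frac{C\,(d+\ln(1/\delta))}{\epsilon^2(1-\gamma)^2}\right)\text{ samples}\qquad\text{and}\qquad\tilde O\!\left(\frac{C\,d^4\ln(2|\mathcal S|)}{\epsilon^2(1-\gamma)^5}\right)\text{ least-squares calls}.$$
Here $\tilde O$ hides a factor $\ln(2CV_{\max}/\epsilon)$. The remaining arithmetic is polynomial in these quantities and $|\mathcal S||\mathcal A|$.

The learner guesses a model, including at pairs it has never observed, and runs value iteration in it. If a guessed update leaves $\mathcal F$, projection gives a hyperplane that separates it from $\mathcal F$. By completeness, the hyperplane also separates it from the *true* update. The learner can therefore correct the model without a new sample, and only polynomially many corrections are possible. Appendix C gives the details.

## 6 Discussions and Related Work

The difference between the two analyses in [CJ] is inherent. For general classes, a learner with polynomially many regression calls cannot improve the factor $C_\infty\ln|\mathcal F|$ by assuming that $C_{\rm res}$ is small. Convexity and completeness outside the data together remove this obstacle, and neither suffices alone.

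**Other hardness results.** Foster et al. (2022) show that realizability and bounded density ratios are statistically insufficient. Liu, Snyder and Wei (2026) show the same for completeness with partial coverage. Our instances are statistically easy, and their coverage condition holds for all policies. Limits of regression oracles are known for *online* exploration (Golowich et al., 2024; Rohatgi and Foster, 2025). Our separation involves no exploration and only two decision steps.

**Scope.** The lower bounds concern black-box access to $\mathcal F$, and do not restrict algorithms that inspect its description. The class must vary across instances, as it must in any lower bound against learners with unlimited computation. The constant $C_0$ is very large and has not been optimized. Finally, Theorem 7 uses time polynomial in $|\mathcal S|$ outside the oracle. We do not know whether that dependence can be removed.

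## A Proof of Lemma 5

Apply the change of variables $u\mapsto2u-\mathbf 1$, which doubles distances and preserves Lipschitz constants. The domain becomes $[-1,1]^d$ and $\rho$ becomes $0.01$. Codewords become unit vectors whose pairwise inner products are at most $0.01$ in absolute value.

Let $p$ be the piecewise-linear path with $p(t)=z_t$, extended constantly on each side of $[0,N]$. It is 2-Lipschitz. Let $\Delta(u)$ be the distance from $u$ to the path. If $u$ is within $0.05$ of the segment $[z_t,z_{t+1}]$, then
$$\langle z_t+z_{t+1},u\rangle\ge0.89,\qquad|\langle z_j,u\rangle|\le0.06\quad(j\ne t,t+1).\tag{7}$$

For $\Delta(u)\le0.05$, define $a_j=(\langle z_j,u\rangle-0.1)_+$ and $\sigma(u)=\sum_jja_j/\sum_ja_j$. By (7), within $0.05$ of segment $t$ we have
$$\sigma=t+\frac{a_{t+1}}{a_t+a_{t+1}},\qquad a_t+a_{t+1}\ge0.69.$$
On that convex neighborhood, $\sigma$ lies in $[t,t+1]$ and is 2-Lipschitz. Set
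$$h(u)=\begin{cases}p(\sigma+1),&\Delta\le0.01,\\ p(\sigma+4-300\Delta),&0.01\le\Delta\le0.02,\\ (3-100\Delta)\,p(\sigma-2)+(100\Delta-2)\,z_0,&0.02\le\Delta\le0.03,\\ z_0,&\Delta\ge0.03.\end{cases}$$

**Part (a).** The formulas agree on their common boundaries. The local Lipschitz constant is at most $2(2+300)+200<1000$. The domain is convex, so the bound is global.

**Part (b).** If $\|u-z_N\|\le0.01$, only $a_N$ is positive. Hence $\sigma=N$ and $h(u)=z_N$.

Now suppose $\|u-h(u)\|<0.01$, and let $t$ index a segment nearest to $u$.

If $\Delta\ge0.01$, then $h(u)$ is not on the path. This is possible only in the third case and with $t\ge1$. But then $h(u)$ is a convex combination of $z_0,\dots,z_{t-1}$, so $\langle z_t+z_{t+1},u-h(u)\rangle\ge0.87$ by (7). This is a contradiction, so $\Delta<0.01$.

If $t\le N-2$, write $h(u)=(1-\alpha)z_{t+1}+\alpha z_{t+2}$ with $\alpha=\sigma-t$.

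- If $\alpha\ge1/2$, then $\langle z_{t+2},h(u)-u\rangle\ge0.49-0.06$.
- If $\alpha<1/2$, then $\langle z_t,u\rangle>\langle z_{t+1},u\rangle$, so (7) gives $\langle z_t,u-h(u)\rangle\ge0.44-0.01$.

Both contradict $\|u-h(u)\|<0.01$. Thus $t=N-1$, and $h(u)=p(\sigma+1)=z_N$.

**Part (c).** Let $Z(w)=\{z\in Z:\langle z,w\rangle\ge0.3\}$. If this set has $b$ elements, then
$$0.3b\le\Big\|\sum_{z\in Z(w)}z\Big\|\le\sqrt{b+0.01b^2},$$
so $b\le12$.

Let $\|u-w\|\le0.03$. Under the hypothesis, $\langle z_j,u\rangle<0.33$ for all $j>k$. In particular $u\ne z_N$. By (7), no segment with $t>k$ is within $0.05$ of $u$.

If $\Delta(u)>0.05$, the full and truncated maps both equal $z_0$. Otherwise, the two paths share a nearest segment with $t\le k$. They then give the same $\Delta$ and the same $\sigma\le k+1$, and $h$ evaluates $p$ only at arguments at most $k+2$. ∎

## B Proof of Proposition 6

**Part (a).** We may assume $C_{\rm res}<\infty$. Fix $g\in\mathcal F$ and $\lambda\in(0,1)$. The map $f\mapsto(1-\lambda)\mathcal Tf+\lambda g$ is a contraction of $\mathcal F$ into itself. Its fixed point satisfies
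$$f_\lambda-\mathcal Tf_\lambda=\lambda(g-\mathcal Tf_\lambda).$$
As $\lambda\to0$, this residual tends to zero, so $f_\lambda\to Q^\star$. Apply the definition of $C_{\rm res}$ to $f_\lambda$, divide by $\lambda^2$, and take the limit:
$$\|g-Q^\star\|_\nu^2\le C_{\rm res}\|g-Q^\star\|_\mu^2.$$
For $f,f'\in\mathcal F$, we may take $g=Q^\star+t(f-\mathcal Tf')$ with small $t>0$, because $Q^\star$ is in the relative interior. Hence $C_{\rm pair}\le C_{\rm res}$.

**Part (b).** Take $d=J=2$, $\theta=(1,1)$ and $\kappa=0$. Let $G(m,q)=4q-3(m_1+m_2)+2$. Since $I(b)=(3b-1)/2+(1/2-b)_+$,
$$G(u,\psi(u))=(1-2u_1)_++(1-2u_2)_+.$$
Let $\mathcal F$ consist of the functions $f_{m,q,u}$ that satisfy
$$1-u_i\le\min\{G(m,q),\ G(m,q)/2+m_i-1/2\},\qquad i=1,2.$$
The right side is nonnegative when $q=\psi(m)$, so $\mathcal F$ is complete by (3).

To check coverage, write $e=e(f)$. Then $|G(m,q)-G(u,\psi(u))|\le10e$ and $|m_i-u_i|\le1.5e$. Let $u_i$ be the smaller coordinate of $u$.

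- If $u_i\ge1/2$, the first bound in the minimum gives $1-u_i\le10e$.
- If $u_i<1/2$, the second gives $1-u_i\le1/2-u_i+6.5e$, so $e\ge1/13$.

Thus Lemma 1(a) applies with $B=13$.

With infinite data, FQI maps $f_{m,q,u}$ to $f_{u,\psi(u),u'}$, where $u'$ is the smallest feasible vector. The constraints send $u=(0,1)$ to $u'=(1,0)$, and conversely. Each function in the resulting cycle has $m_i=0$ for one $i$. Its greedy policy stops at $x_i$, which costs $1/4$ with probability $1/4$. ∎

## C Proof of Theorem 7

Write $V=V_{\max}$, and set
$$\beta=\frac{\epsilon}{22\sqrt C},\qquad\zeta=\frac{\beta}{7dV},\qquad H=\lceil V\ln(V/\beta)\rceil.$$
Let $\langle\cdot,\cdot\rangle_D$ be the empirical inner product. Let $\widehat{\mathcal T}f$ be the least-squares fit in $\mathcal F$ to the targets $r+\gamma V_f(s')$. We first record a standard concentration bound.

**Lemma 8.** Suppose $n\ge cV^2\beta^{-2}\big(d\ln(25V/\beta)+\ln(1/\delta)\big)$ for a large absolute constant $c$. With probability $1-\delta$, all $f,f'\in\mathcal F$ satisfy
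$$\|\widehat{\mathcal T}f-\mathcal Tf\|_D\le\beta,\qquad\|f-f'\|_\mu\le2\|f-f'\|_D+\beta.$$

*Proof.* Take a sup-norm $\beta/12$-net $\mathcal N\subset\mathcal F$ of size at most $(25V/\beta)^d$.

For the first claim, condition on the sampled pairs. Let $\xi_f$ be the vector of targets minus their conditional means. Let $\Pi$ be the orthogonal projection onto the known subspace, evaluated at the sample. Since $\mathcal Tf\in\mathcal F$ and projection onto a convex set is nonexpansive, $\|\widehat{\mathcal T}f-\mathcal Tf\|_D\le\|\Pi\xi_f\|_D$.

For a fixed $f$ and unit vector $g$, Hoeffding's inequality gives
$$\Pr(\langle g,\xi_f\rangle_D>\beta/4)\le e^{-n\beta^2/(8V^2)}.$$
Take a union bound over $\mathcal N$ and a $1/2$-net of the subspace's unit sphere, of size at most $5^d$. This gives $\|\Pi\xi_f\|_D\le\beta/2$ on $\mathcal N$. Passing to $\mathcal F$ adds at most $\beta/6$.

For the second claim, let $g\in\mathcal N-\mathcal N$ have $\|g\|_\mu\ge\beta/2$. The multiplicative Chernoff bound gives
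$$\Pr(\|g\|_D\le\|g\|_\mu/2)\le e^{-n\beta^2/(16V^2)}.$$
A union bound yields $\|g\|_\mu\le2\|g\|_D+\beta/2$ on $\mathcal N-\mathcal N$. Passing to $\mathcal F-\mathcal F$ adds at most $\beta/2$. ∎

Assume the event of Lemma 8 from now on.

**Models.** A finite spanning set of $\mathbb R^d$ contains a basis, computable in polynomial time, in which all its elements have coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Apply this to the feature vectors of the known subspace. We obtain state-action pairs $c_1,\dots,c_d$ and functions $\alpha_i$ in the subspace, with $\|\alpha_i\|_\infty\le2$, such that every $g$ in the subspace equals $\sum_ig(c_i)\alpha_i$.

Put $\langle g,g'\rangle_c=\sum_ig(c_i)g'(c_i)$. Then $\|g\|_\infty\le2d\|g\|_c$ on the subspace.

A *model* is a tuple $\omega=(p_1,\dots,p_d)$ of distributions on $\{0,1\}\times\mathcal S$. Define
$$\mathcal T_\omega f=\sum_i\alpha_i\,\mathbb E_{(r,s')\sim p_i}[r+\gamma V_f(s')].$$
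Let $\omega^\star$ have $p_i^\star=\mathrm{Bernoulli}(R(c_i))\otimes P(c_i)$. By completeness, $\mathcal T_{\omega^\star}f=\mathcal Tf$ for all $f\in\mathcal F$.

**Algorithm.** Obtain any $f_0\in\mathcal F$ with one call, and start with every $p_i$ uniform. In each round, compute
$$g_k=\mathcal T_\omega f_k,\qquad f_{k+1}=\arg\min_{f\in\mathcal F}\|f-g_k\|_c\qquad(k=0,\dots,H),$$
and $\hat g=\widehat{\mathcal T}f_H$. This takes $H+2$ least-squares calls. Then test whether:

1. $\|g_k-f_{k+1}\|_c\le\zeta$ for $0\le k\le H$;
2. $\|g_k-g_{k-1}\|_\infty\le\gamma\|f_k-f_{k-1}\|_\infty+\zeta$ for $1\le k\le H$;
3. $\|g_H-\hat g\|_D\le2\beta$.

If all tests pass, output $\pi_{f_H}$. Otherwise, update the model as follows and start a new round.

**A failed test separates $\omega$ from $\omega^\star$.** We construct a linear functional $\Phi$ of the model with $\Phi(\omega)-\Phi(\omega^\star)>\zeta$.

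- If test 1 fails at $k$, let $b=(g_k-f_{k+1})/\|g_k-f_{k+1}\|_c$ and $\Phi(\omega')=\langle b,\mathcal T_{\omega'}f_k\rangle_c$. Since $\mathcal Tf_k\in\mathcal F$ and $\mathcal F$ is convex,
$$\langle b,\mathcal Tf_k\rangle_c\le\langle b,f_{k+1}\rangle_c<\langle b,g_k\rangle_c-\zeta.$$
- If test 2 fails at $k$, let $\Phi(\omega')=\pm(\mathcal T_{\omega'}f_k-\mathcal T_{\omega'}f_{k-1})(s,a)$, with the pair and sign that attain $\|g_k-g_{k-1}\|_\infty$. The gap exceeds $\zeta$ because $\mathcal T$ is a $\gamma$-contraction.
- If test 3 fails, let $b=(g_H-\hat g)/\|g_H-\hat g\|_D$ and $\Phi(\omega')=\langle b,\mathcal T_{\omega'}f_H\rangle_D$. By Lemma 8, the gap exceeds $2\beta-\beta\ge\zeta$.

In each case $\Phi(\omega')=\sum_i\mathbb E_{p_i'}\phi_i$, for functions $\phi_i$ that the learner can compute and that satisfy $|\phi_i|\le2V$. Apply the multiplicative-weights update (see Arora et al., 2012)
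$$p_i^{\rm new}\propto p_i\,e^{-\lambda\phi_i},\qquad\lambda=\frac{\zeta}{4dV^2}.$$
By Hoeffding's lemma, the potential $\sum_i\mathrm{KL}(p_i^\star\|p_i)$ changes by
$$\sum_i\Big(\lambda\mathbb E_{p_i^\star}\phi_i+\ln\mathbb E_{p_i}e^{-\lambda\phi_i}\Big)\le-\lambda\zeta+2d\lambda^2V^2=-\frac{\zeta^2}{8dV^2}.$$
The potential is nonnegative and starts at most at $d\ln(2|\mathcal S|)$. So at most $8d^2V^2\ln(2|\mathcal S|)/\zeta^2$ rounds fail. This gives the stated number of calls.

**Passing all tests gives a near-optimal policy.** Tests 1 and 2 imply
$$\|f_{k+1}-f_k\|_\infty\le\gamma\|f_k-f_{k-1}\|_\infty+5d\zeta.$$
Iterating, and using test 1 once more, gives $\|f_H-g_H\|_\infty\le\gamma^HV+7d\zeta V\le2\beta$. Test 3 and Lemma 8 then give $\|f_H-\mathcal Tf_H\|_D\le5\beta$. Both functions belong to $\mathcal F$, so Lemma 8 also gives $\|f_H-\mathcal Tf_H\|_\mu\le11\beta$.

We finish with the telescoping argument of Xie and Jiang (2020). For every $f$ and every policy $\pi$,
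$$\mathbb E_{\eta_1}V_f-v^\pi=\sum_{h\ge1}\gamma^{h-1}\mathbb E_\pi\big[V_f(s_h)-(\mathcal Tf)(s_h,a_h)\big]\ge\sum_{h\ge1}\gamma^{h-1}\mathbb E_\pi\big[(f-\mathcal Tf)(s_h,a_h)\big],$$
with equality for $\pi=\pi_f$. Apply this with $f=f_H$ to an optimal policy and to $\pi_{f_H}$, and subtract. By the definition of $C_{\rm res}$,
$$v^\star-v^{\pi_{f_H}}\le2V\sqrt C\,\|f_H-\mathcal Tf_H\|_\mu\le22V\sqrt C\,\beta=\epsilon V_{\max}.\qquad∎$$
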